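# Exact Sparse Regression with Rectangular Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies noiseless sparse linear regression with correlated Gaussian covariates, solved by minimizing $\|Sx\|_1$ over all interpolants. The known high-probability lower bound on a fixed signal distribution requires the preconditioner $S$ to be invertible, and it has been unclear whether extra rows add power. We show that they do. For a suitable covariance in dimension $n$, a preconditioner with $O(nk\log k)$ rows recovers all $k$-sparse signals from $O(k\log n)$ samples, while every square one needs $n/k^{O(1)}$. We then extend the lower bound to the rectangular case. For another covariance and one signal distribution, every preconditioner of any size succeeds with probability $e^{-\Omega(k)}$ given $0.99n$ samples, already for $k$ of order $\log n$. A polynomial lower bound also holds for the nuclear norm of any linear image of the signal.

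## 1 Introduction

Sparse linear regression is a basic model in statistics, signal processing and machine learning. A $k$-sparse vector $w\in\mathbb R^n$ is to be recovered from $Xw$, where the $m$ rows of $X$ are drawn independently from $N(0,\Sigma)$.

When $\Sigma$ is well conditioned, $\ell_1$ minimization succeeds with $O(k\log n)$ samples [1]. Exhaustive search needs no condition on $\Sigma$, but no efficient method is known to match it in general. Progress has been made when $\Sigma$ has few outlying eigenvalues [2] and when the support is random [3].

A natural remedy for ill conditioning is to minimize $\|Sx\|_1$ for a matrix $S$ chosen from $\Sigma$. Kelner, Koehler, Meka and Rohatgi [4] call this the preconditioned Lasso. They show that it succeeds when the dependency graph has small treewidth. They also construct covariances on which every $S$ fails for some signal, which depends on $S$.

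In [5] the same authors seek one signal distribution that is hard for all preconditioners, so that trying many of them does not help. For invertible $S$ they prove failure with probability $1-o(1)$, given $o(n)$ samples and polylogarithmic sparsity. For rectangular $S$ they reach only $1/2-o(1)$. That bound also requires $k\ge\log^{12}n$ and at most $\exp(k/\log^{10}n)$ rows. It leaves room for two rectangular preconditioners to cover almost all signals between them.

However, rectangular operators are the usual case in structured penalties, such as the generalized Lasso [6] and overlapping group norms [7]. They can also behave unlike square ones. The sparsity of $Sw$ does not determine their sample complexity [8], and stacking square transforms averages the energy terms that govern the sampling rate in tensor completion [9]. Two questions thus remain. Are rectangular preconditioners stronger than square ones? Does the high-probability lower bound still hold for them?

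In this paper, both questions are answered in the affirmative. For fixed large $k$, we give a covariance on which $O(n)$ rows lower the sample complexity from $\Omega(n)$ to $O(\log n)$. To our knowledge, no separation was known before. We then prove a distributional lower bound with exponentially small success probability and no limit on the number of rows. It has a version for constant sparsity and a version for nuclear norms.

Section 2 introduces the covariances. Section 3 states the theorems and outlines the proofs. Section 4 explains the effect of the extra rows, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Building Covariances from Parity Checks

**Notations.** For an index set $U$, the vector $x_U$ agrees with $x$ on $U$ and is zero elsewhere, and $\mathbb R^U$ is the space of such vectors. We write $\|x\|_\Sigma^2=x^{\mathsf T}\Sigma x$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_*$ is the nuclear norm. The letters $g,g'$ denote independent standard Gaussian vectors. The positive constants $C,c_0$ may change from line to line. In statements involving $\gamma$, they may depend on $\gamma$.

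### 2.1 Obstacles Met with Rectangular Matrices

If $S$ is square and $w$ is recovered from $m$ samples, then $Sw$ has at most $m$ nonzero entries. This counting fact is false for rectangular $S$, since the contributions of many rows to a subgradient can cancel.

A lower bound must therefore weigh the rows rather than count them. Conversely, a separation can use this cancellation, provided it is arranged for all signals at once.

### 2.2 Expanding Lifts and Their Covariances

We use simple bipartite graphs whose two sides are called *coordinates* and *checks*. The checks adjacent to a coordinate set $U$ form the set $\Gamma(U)$.

**Definition 2.1 (Lift).** A lift of order $q$ replaces each vertex of a base graph by $q$ copies, and each edge by a perfect matching between the copies of its ends.

**Lemma 2.2.** *Suppose the base graph has $b$ coordinates, each of degree $D\ge3$, and at most $b$ checks. Put $\alpha=3^{-4}(eDb)^{-4D}$. For every multiple $n$ of $b$, some lift with $n$ coordinates satisfies*
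$$|\Gamma(U)|\ge(D-\tfrac54)|U|\qquad\text{whenever }|U|\le\alpha n.\tag{1}$$

**Definition 2.3 (Parity-check covariance).** Let $M$ have one row $M_c$ for each check $c$, supported on the neighbours of $c$. Let $P$ be the orthogonal projection onto $\ker M$. For $\varepsilon>0$, set
$$\Sigma=P+\varepsilon^2I.$$

Covariances of this kind were introduced in [4]. The rows $M_c$ are sparse signals of very small variance, since $\|M_c\|_\Sigma=\varepsilon\|M_c\|_2$.

## 3 Exact Recovery with Rectangular Preconditioners

### 3.1 The Two Programs

For $S\in\mathbb R^{N\times n}$ with rows $s_j$, the noiseless preconditioned Lasso is
$$\min_x\|Sx\|_1\quad\text{s.t.}\quad Xx=Xw.\tag{2}$$
Our $S$ is the transpose of the matrix in [4, 5]. More generally, for a linear map $\mathcal T$ into real matrices of any size, consider
$$\min_x\|\mathcal Tx\|_*\quad\text{s.t.}\quad Xx=Xw.\tag{3}$$
Diagonal maps give (2), and block-diagonal maps give sums of Euclidean norms. The map $x\mapsto\Sigma^{1/2}\operatorname{diag}(x)$ gives the population version of the trace Lasso [10].

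A program *recovers* $w$ if $w$ is its unique minimizer. As in [4, 5], the operator may depend on $\Sigma$ and on the signal distribution, but not on the samples.

### 3.2 The Two Designs

**Definition 3.1 (Design I).** Let $t=\lfloor k/3\rfloor$. The base checks are $c\in\mathbb Z_{2t+1}$, and the base coordinates are $(c,l)$ with $1\le l\le t$. The coordinate $(c,l)$ has a *strong* edge to $c$ and *weak* edges to $c+l$ and $c-l$.

Take a lift satisfying (1). The matrix $M$ equals $1$ on strong edges and $\eta=n^{-11}$ on weak edges. Put $K_0=n^{12\lceil6\log n\rceil}$ and $\varepsilon=1/(K_0n^3)$.

**Definition 3.2 (Design II).** Given $\gamma\in(0,1/2)$, let $t=\lceil8/\gamma\rceil$. Choose $D\ge7$ so large that
$$\frac{5}{2(D-2)}\le(D^2t)^{-1/2+\gamma/8},\tag{4}$$
and put $\Delta=Dt$. The base graph is complete, with $\Delta$ coordinates and $D$ checks. Let $M$ be the $0/1$ matrix of a lift satisfying (1), and let $\varepsilon=1/n$.

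The *atoms* are the vectors $e_i$ and $M_c/\varepsilon$. With $r=\lfloor k/(2\Delta)\rfloor$, let $\mathcal D_k$ be the law of the $k$-sparse vector
$$w=\sum_{l=1}^{2r}\zeta_la_l.$$
Here the $a_l$ are uniformly chosen atoms, the $\zeta_l$ are uniform on $[-1,1]$, and all are independent.

Both designs have $n/t$ checks. Mixing random checks with much smaller random coordinates follows [5].

### 3.3 Separation and Lower Bound

**Theorem 3.3.** *Let $k\ge1200$, and let $n\ge Ck^{25}$ be a multiple of $t(2t+1)$. Design I has condition number $n^{O(\log n)}$ and the following properties.*

*(a) Some $S$ with at most $Cnk\log k$ rows has this guarantee: if $m\ge Ck\log n$, then with probability at least $1-e^{-m/8}$, Program (2) recovers all $k$-sparse vectors simultaneously.*

*(b) For every square $S$ and every $m\le c_0n/k^{24}$, some $k$-sparse vector is recovered with probability at most $2e^{-c_0n}$.*

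**Theorem 3.4.** *Fix $\gamma\in(0,1/2)$. Let $n\ge C$ be a multiple of $\Delta$, and let $2\Delta\le k\le n^{\gamma/12}$. Design II has condition number $n^2+1$. A signal $w\sim\mathcal D_k$, independent of $X$, is recovered with probability at most $Ce^{-c_0k}$ in each of these cases:*

*(a) Program (2) with any $S$, when $m\le(1-\gamma)n$ and $k\ge C\log n$;*

*(b) Program (2) with any $S$, when $m\le n^{1-\gamma}$;*

*(c) Program (3) with any $\mathcal T$, when $m\le n^{1/2-\gamma}$.*

**Remark 3.5 (Comparison with the existing bounds).** The distributional lower bounds compare as follows.

| Result | Penalty | Sparsity | Samples | Success probability |
|---|---|---|---|---|
| [5] | invertible $S$ | $\operatorname{polylog}n$ | $o(n)$ | $o(1)$ |
| [5] | $S$ with at most $e^{k/\log^{10}n}$ rows | $\ge\log^{12}n$ | $o(n)$ | $1/2+o(1)$ |
| Theorem 3.4(a) | any $S$ | $\ge C\log n$ | $(1-\gamma)n$ | $Ce^{-c_0k}$ |
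| Theorem 3.4(b) | any $S$ | $\ge C$ | $n^{1-\gamma}$ | $Ce^{-c_0k}$ |
| Theorem 3.4(c) | any $\mathcal T$ | $\ge C$ | $n^{1/2-\gamma}$ | $Ce^{-c_0k}$ |

The sample bound in (a) is sharp up to $\gamma$, because $n$ samples determine every vector.

**Remark 3.6 (Trying many preconditioners).** Fix a list of $e^{c_0k/2}$ programs covered by Theorem 3.4. By a union bound, all of them fail with probability $1-Ce^{-c_0k/2}$. Thus choosing from the list after seeing the data does not help.

### 3.4 Outline and Main Difficulties of the Proofs

For Theorem 3.3(a), we build many square transforms, each of which eliminates one coordinate per check. Every sparse signal stays sparse under a constant fraction of them. Under the others it may acquire a small but dense tail. The main difficulty is to neutralize these tails while keeping the good transforms intact (Lemmas A.4 and A.5). Part (b) adapts the argument of [4].

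For Theorem 3.4, we expose half of the atoms of $w$ and discard the directions they span. This yields a level $\lambda$ such that most atoms cost at most $\lambda$, while $w$ costs at least $\lambda/2$ (Lemma B.1). Expansion then shows that the data have an interpolant of lower cost.

The robustness to erasures in Lemma B.2 is a constant-degree counterpart of the one in [5]. Its proof uses the edge-ordering argument of [11] and an iteration over scales as in [12, 13]. The nuclear norm case uses spectral truncation, in the manner of [14].

## 4 Why Do Extra Rows Help? A Reading of the Proofs

In both designs, a large row of $S$ must be nearly orthogonal to the checks, or else the signals $M_c$ become too expensive. Expansion forces such a row to be dense. So $Sw$ is dense for some sparse $w$, which defeats a square matrix.

A rectangular matrix can use the identity
$$\tfrac12|a+b|+\tfrac12|a-b|=\max(|a|,|b|).\tag{5}$$
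Replace a row $s$ by the pair $s\pm s'$, where $s'$ is tiny. If $|\langle s',w\rangle|>|\langle s,w\rangle|$, the two rows have opposite signs at $w$, and $s$ cancels from the subgradient.

We choose $s'$ to dominate the tail when the transform is bad for $w$, and to vanish on $w$ when it is good. Bad transforms then do little harm, and good ones still enforce sparsity.

This works as long as a constant fraction of the dense rows vanish on each signal. In Design II that fraction decays exponentially in $k$, which gives Theorem 3.4(a).

## 5 Conclusion

For exact sparse recovery, rectangular preconditioners can need exponentially fewer samples than square ones. Nevertheless, one distribution of sparse signals defeats each of them with overwhelming probability, whatever its size. Passing to nuclear norms still leaves a polynomial sample barrier.

## References

[1] G. Raskutti, M. Wainwright, B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*, 2010.

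[2] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Feature adaptation for sparse linear regression. arXiv:2305.16892.

[3] G. Chandrasekaran, R. Meka, K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211.

[4] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. On the power of preconditioning in sparse linear regression. *FOCS*, 2021.

[5] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Distributional hardness against preconditioned Lasso via erasure-robust designs. arXiv:2203.02824.

[6] R. J. Tibshirani, J. Taylor. The solution path of the generalized lasso. *Ann. Statist.*, 2011.

[7] R. Jenatton, J.-Y. Audibert, F. Bach. Structured variable selection with sparsity-inducing norms. *JMLR*, 2011.

[8] M. Genzel, G. Kutyniok, M. März. $\ell^1$-analysis minimization and generalized (co-)sparsity: when does recovery succeed? *Appl. Comput. Harmon. Anal.*, 2021.

[9] L. Ge, L. Chen, Y. Chen, X. Jiang. Exact tensor completion powered by slim transforms. arXiv:2402.03468.

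[10] E. Grave, G. Obozinski, F. Bach. Trace Lasso: a trace norm regularization for correlated designs. *NIPS*, 2011.

[11] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

[12] V. Guruswami, J. Lee, A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica*, 2010.

[13] V. Guruswami, J. Lee, A. Wigderson. Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals. *RANDOM*, 2008.

[14] U. Haagerup, M. Musat. On the best constants in noncommutative Khintchine-type inequalities. *J. Funct. Anal.*, 2007.

[15] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*, 1988.

[16] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

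# Appendices

Appendix A proves Theorem 3.3, and Appendix B proves Theorem 3.4. The lemmas are proved in Appendix C. Appendix D discusses limitations.

We use three standard facts [15, 16]. Let $Z$ be an $m\times p$ standard Gaussian matrix. Each statement holds with probability at least $1-e^{-\tau^2/2}$.

- **(G1)** For a closed subset $\mathcal K$ of the unit sphere, $\min_{x\in\mathcal K}\|Zx\|_2\ge\sqrt{m-1}-\mathbb E\max_{x\in\mathcal K}\langle g,x\rangle-\tau$.
- **(G2)** For $m\le p$, the $m$-th singular value of $Z$ is at least $\sqrt p-\sqrt m-\tau$.
- **(G3)** An $\ell$-Lipschitz function of $g$ is at most its mean plus $\ell\tau$.

## A Proof of Theorem 3.3

In Design I we have $D=3$ and $b\le k^2/3$. Hence $\alpha\ge c_0k^{-24}$, and we may assume $\alpha n\ge4k+2$. Each row of $M$ has $3t\le k$ nonzero entries. Part (b) is Proposition A.1, and part (a) is Proposition A.6.

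### A.1 Failure of Square Preconditioners

**Proposition A.1.** *If $S$ is square and $m\le\alpha n/4$, then some $e_i$ or some $M_c$ is recovered with probability at most $2e^{-c_0n}$.*

*Proof.* We first show that
$$\|x\|_\infty\le K_0\|Mx\|_\infty\qquad\text{if $x$ has at most $\alpha n$ nonzero entries.}\tag{6}$$
By (1), a set $U$ of at most $\alpha n$ coordinates has at least $2|\Gamma(U)|-3|U|\ge|U|/2$ checks adjacent to exactly one of its members. So at least $|U|/6$ members have such a check.

Starting from the support of $x$, remove these members and repeat. Nothing remains after $\lceil6\log n\rceil$ rounds. Let $b_j$ be the maximum of $\|Mx\|_\infty$ and the magnitudes removed in the first $j$ rounds. A coordinate $i$ removed next satisfies $\eta|x_i|\le kb_j$. Thus $b_{j+1}\le n^{12}b_j$, which gives (6).

*Case 1: some column $Se_i$ has more than $m$ nonzero entries.* Fewer than $n-m$ rows vanish on $e_i$. So some nonzero $h\in\ker X$ is annihilated by all of these rows. The function $\tau\mapsto\|S(e_i+\tau h)\|_1$ is affine near zero, so $e_i$ is never the unique minimizer.

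*Case 2: every column has at most $m$ nonzero entries.* At most $m/\alpha\le n/4$ rows have more than $\alpha n$ nonzero entries. Let $E$ be the subspace of $\ker M$ annihilated by those rows, so that $\dim E\ge n/2$.

Choose $w=M_c$ to maximize $\Lambda=\|Sw\|_1$. For $w'\in E$, (6) gives
$$\|Sw'\|_1\le K_0\|w'\|_1\sum_j\|Ms_j\|_1\le K_0n^{3/2}\Lambda\|w'\|_2.$$
By (G2) and (G3), two bounds hold with probability $1-2e^{-c_0n}$. The $m$-th singular value of $X|_E$ is at least $\sqrt n/10$, and $\|Xw\|_2\le\varepsilon\sqrt{nk}$.

Then some $w'\in E$ has $Xw'=Xw$ and $\|w'\|_2\le10\varepsilon\sqrt k$. By the choice of $\varepsilon$, it satisfies $\|Sw'\|_1\le\Lambda$. Finally $w'\ne w$, because $w$ is nonzero and orthogonal to $\ker M$. ∎

### A.2 Constructing the Rectangular Preconditioner

A check *owns* the $t$ coordinates joined to it by strong edges.

**Definition A.2 (Pattern).** A pattern $\omega$ on the base graph consists of a set $J$ of checks and, for each check $c$, two distinct coordinates that it owns. These are its *pivot* $\pi(c)$ and its *probe*. We require:

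- **(P1)** No pivot or probe has a weak edge to $J$.
- **(P2)** Each check has weak edges to at most 40 pivots.

Let $\Phi_\omega$ be the set of pivots and probes of the checks outside $J$.

Taking preimages carries a pattern to the lift and preserves (P1) and (P2). We use the same symbols there, and drop $\omega$ when it is fixed.

**Lemma A.3.** *There are $L\le Ck\log k$ patterns and an absolute constant $p_0>0$ with two properties. Every set of at most $k$ coordinates is disjoint from $\Phi_\omega$ for at least $p_0L/2$ patterns. Every coordinate is a pivot or probe in at most $6L/t$ patterns.*

If coordinate $i$ has owner $c$ and weak neighbours $c',c''$, then
$$(M^{\mathsf T}z)_i=z_c+\eta(z_{c'}+z_{c''}).\tag{7}$$
By diagonal dominance, each $x$ has a unique $z$ for which $x-M^{\mathsf T}z$ vanishes on all pivots, and $\|z\|_\infty\le2\|x\|_\infty$. Define the linear map $R_\omega x=x-M^{\mathsf T}z$. It satisfies
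$$R_\omega P=R_\omega,\qquad PR_\omega=P.\tag{8}$$

Applying (7) to $i$ and to $\pi(c)$ shows that $(R_\omega x)_i$ is within $8\eta\|x\|_\infty$ of $x_i-x_{\pi(c)}$. Hence
$$\|R_\omega x\|_2\le2\|x\|_2+\Big(t\sum_cx_{\pi(c)}^2\Big)^{1/2}.$$
One transform can have norm of order $\sqrt t$. Averaging with Lemma A.3 removes this factor:
$$\frac1L\sum_\omega\|R_\omega x\|_2^2\le20\|x\|_2^2.\tag{9}$$

The next lemma controls the tail of a transformed signal.

**Lemma A.4.** *Fix a pattern and a $k$-sparse $w$, and let $v=R_\omega w$. Let $u$ count the pivots and probes in the support of $w$.*

*(i) If the support avoids $\Phi$, then $v_\Phi=0$.*

*(ii) All but $k+243tu$ coordinates satisfy $|v_i|\le6\eta\|v_\Phi\|_\infty$.*

We also need linear functionals that detect the size of $v_\Phi$.

**Lemma A.5.** *Some $\Xi\in[-1,1]^{n\times n}$ has the following property. For each of the $L$ patterns and each $k$-sparse $w$, the vector $v=R_\omega w$ satisfies $|(\Xi v_\Phi)_i|\ge n^{-8}\|v_\Phi\|_\infty$ for all but $2k$ indices $i$.*

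Put $\theta=n^{-2}$, and let $\Pi_\omega v=v_{\Phi_\omega}$. Define $S$ by stacking $\varepsilon I$ and the $2L$ square matrices
$$\frac1{2L}(I\pm\theta\,\Xi\,\Pi_\omega)R_\omega.$$
This matrix has $(2L+1)n$ rows. By (5),
$$\|Sx\|_1=\varepsilon\|x\|_1+\frac1L\sum_\omega f_\omega(R_\omega x),\qquad f_\omega(v)=\sum_i\max\big(|v_i|,\theta|(\Xi v_{\Phi_\omega})_i|\big).$$

### A.3 Recovery of All Sparse Signals

**Proposition A.6.** *This $S$ satisfies Theorem 3.3(a).*

*Proof.* Let $w$ be $k$-sparse, and suppose $\|S(w+h)\|_1\le\|Sw\|_1$. For $v=R_\omega w$, define
$$A_\omega=\{i:|v_i|>\theta|(\Xi v_\Phi)_i|\}.$$
Since $6\eta\le\theta n^{-8}$, Lemmas A.4 and A.5 give $|A_\omega|\le3k+243tu$. The average of $u$ over patterns is at most $6k/t$. So the average of $|A_\omega|$ is at most $1461k$.

Write $y=R_\omega h$. In each maximum, keep the first term if $i\in A_\omega$ and the second otherwise. This gives
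$$f_\omega(v+y)-f_\omega(v)\ge-\|y_{A_\omega}\|_1-\theta n\|y\|_1\ge-\big(\sqrt{|A_\omega|}+1\big)\|y\|_2.$$

Call $\omega$ *good* if the support of $w$ avoids $\Phi_\omega$. Then $v_\Phi=0$, so $f_\omega(v)=\|v\|_1$ and $A_\omega$ is the support of $v$. For a good pattern we obtain
$$f_\omega(v+y)-f_\omega(v)\ge\|v+y\|_1-\|v\|_1\ge\|y\|_1-2\sqrt{|A_\omega|}\,\|y\|_2.$$

Also $\|w+h\|_1-\|w\|_1\ge\|h\|_1-2\sqrt k\|h\|_2$. We add these bounds, and apply Cauchy–Schwarz with (8) and (9):
$$\varepsilon\|h\|_1+\frac1L\sum_{\omega\text{ good}}\|R_\omega h\|_1\le C\sqrt k\big(\varepsilon\|h\|_2+\|Ph\|_2\big).$$
At least $p_0L/2$ patterns are good, and $PR_\omega h=Ph$. Therefore
$$\varepsilon\|h\|_1+\min\{\|y\|_1:Py=Ph\}\le C\sqrt k\,\|h\|_\Sigma.\tag{10}$$
This condition no longer involves $w$.

A row of $X$ has the law of $Pg+\varepsilon g'$. If $h$ satisfies (10) and $\|h\|_\Sigma=1$, then
$$\langle Pg+\varepsilon g',h\rangle\le C\sqrt k\max(\|Pg\|_\infty,\|g'\|_\infty).$$
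The right side has mean at most $C\sqrt{k\log n}$.

Apply (G1) to the set of the corresponding vectors $\Sigma^{1/2}h$, with $\tau=\sqrt m/2$. For $m\ge Ck\log n$, with probability at least $1-e^{-m/8}$, no nonzero solution of (10) lies in $\ker X$. On this event every $k$-sparse vector is recovered. ∎

## B Proof of Theorem 3.4

Let $f$ be the penalty, so $f(x)=\|Sx\|_1$ or $f(x)=\|\mathcal Tx\|_*$. In the second case we may assume that $\mathcal Tx$ is symmetric. Indeed, replacing $A$ by $\frac12\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix}$ preserves its nuclear norm. Put
$$K=D\Delta,\qquad\alpha'=\alpha/K,\qquad\beta=\min(\alpha/4,\gamma/16),\qquad\mu=n^{-1/2+\gamma/8}.$$
There are at most $2n$ atoms, and $\|w\|_\Sigma\le2r\sqrt\Delta$.

### B.1 The Signal Is Expensive and Most Atoms Are Cheap

Let $F_l=\operatorname{span}(a_1,\dots,a_l)$, and define the seminorm $f_l(x)=\min_{y\in F_l}f(x-y)$. Let $\lambda_l$ be the $\lceil\beta n\rceil$-th largest value of $f_l$ on the atoms. These values do not increase with $l$. Set $\lambda=\lambda_r$.

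**Lemma B.1.** $\mathbb P[f(w)<\lambda/2]\le(1-\beta/4)^r$.

At most $\beta n$ atoms have $f_r(a)>\lambda$. We mark the corresponding coordinates and checks, and erase them with the next lemma. Here $M_H$ denotes the rows of $M$ indexed by $H$.

**Lemma B.2.** *Suppose at most $\beta n$ vertices are marked. There are a set $G$ of unmarked coordinates with $|G|\ge(1-2\beta)n$, and a set $H$ of unmarked checks supported in $G$, such that every $x\in\mathbb R^G$ satisfies*
$$\|x\|_2\le C\big(\mu\|x\|_1+\|M_Hx\|_1\big).\tag{11}$$
*If $x\in\mathbb R^G$ has at most $\alpha'n$ nonzero entries, then also*
$$\|x\|_1\le\|M_Hx\|_1.\tag{12}$$

The level $\lambda$ and the sets $G,H$ depend only on $a_1,\dots,a_r$. The next lemma turns bounds on atoms into a bound on a Gaussian vector.

**Lemma B.3.** *Let $\phi$ be a seminorm that is at most $\lambda'$ on the atoms indexed by $G$ and $H$.*

*(i) If $\phi(x)=\|S'x\|_1$, then $\mathbb E\phi(g_G)\le C\mu n\lambda'$.*

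*(ii) If $\phi(x)=\|\mathcal T'x\|_*$ for a linear $\mathcal T'$ with symmetric values, then $\mathbb E\phi(g_G)\le C\sqrt\mu\,n\lambda'$.*

### B.2 Reducing the Penalty

In each case we construct a seminorm $\phi$ and a subspace $E_0$ of codimension at most $r$. They depend on the draw of $w$ but not on $X$, and have three properties.

- **(R1)** If $w'\in E_0$ and $\phi(w')<f(w)$, then $f$ is smaller than $f(w)$ somewhere on the segment from $w$ to $w'$.
- **(R2)** If $f(w)=0$, then $\phi=f$ on $E_0$.
- **(R3)** $\mathbb E_g\,\phi(g_G)\le\nu n\lambda$, with $\nu$ given below.

*Cases (b) and (c).* Write $f(x)=\|Tx\|_Y$, where $Y$ is $\ell_1^N$ or the symmetric matrices with the nuclear norm. By Auerbach's lemma and the Hahn–Banach theorem, there is a projection $Q$ of $Y$ onto $T(F_r)$ of norm at most $r$. Put
$$\phi(x)=\|(I-Q)Tx\|_Y,\qquad E_0=\ker(QT).$$
Then $\phi=f$ on $E_0$, which gives (R1) and (R2). Also $\phi\le(1+r)f_r$. Lemma B.3 gives (R3), with $\nu=Cr\mu$ in case (b) and $\nu=Cr\sqrt\mu$ in case (c).

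*Case (a).* With $\operatorname{sign}(0)=0$, put
$$\phi(x)=\sum_{j:\langle s_j,w\rangle=0}|\langle s_j,x\rangle|,\qquad E_0=\big(S^{\mathsf T}\operatorname{sign}(Sw)\big)^\perp.$$
For $w'\in E_0$ and small $\tau>0$,
$$f\big(w+\tau(w'-w)\big)=f(w)+\tau\big(\phi(w')-f(w)\big).$$
This gives (R1), and (R2) is immediate.

For (R3), let $I$ index the rows that vanish on $F_r$, and put $x_j=(s_j)_G$. Since $\sum_{j\in I}|\langle s_j,x\rangle|\le f_r(x)$,
$$\sum_{j\in I}\|x_j\|_1\le n\lambda,\qquad\sum_{j\in I}\|M_Hx_j\|_1\le\varepsilon n\lambda.$$
Almost surely, every row that vanishes on $w$ vanishes on all $2r$ of its atoms, and so belongs to $I$. We split $I$ into two groups.

- The vectors $x_j$ with at most $\alpha'n$ nonzero entries have total $\ell_1$ norm at most $\varepsilon n\lambda$, by (12).
- Any other row vanishes on $a_{r+1},\dots,a_{2r}$ with probability at most $e^{-\alpha'r/2}$. By Markov's inequality, the surviving $x_j$ have total $\ell_1$ norm at most $e^{-\alpha'r/4}n\lambda$, except with probability $e^{-\alpha'r/4}$.

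Now use $\mathbb E|\langle x_j,g\rangle|\le\|x_j\|_1$ and $k\ge C\log n$. Outside the exceptional event, (R3) holds with $\nu=2/n$.

### B.3 Finding a Cheaper Interpolant

**Lemma B.4.** *Fix $w$, a seminorm $\phi$, and a subspace $E\subseteq\mathbb R^G\cap\ker M\cap w^\perp$ with $\dim E\ge(1-\gamma/2)n$. Let $m\le(1-\gamma)n$. With probability at least $1-2e^{-r}-2e^{-c_0n}$, some $w'\in E$ satisfies $Xw'=Xw$ and*
$$\phi(w')\le Cr\sqrt m\,\|w\|_\Sigma\,\mathbb E\phi(g_G)/n.$$

Take $E=E_0\cap\mathbb R^G\cap\ker M\cap w^\perp$. Its codimension is at most $r+2\beta n+n/t+1\le\gamma n/2$. Lemma B.4 and (R3) give an interpolant with
$$\phi(w')\le Cr^2\sqrt m\,\nu\lambda.$$
Since $r\le n^{\gamma/12}$, the factor $r^2\sqrt m\,\nu$ is at most $Cn^{-1/2+\gamma/6}$, $Cn^{-\gamma/8}$ and $Cn^{-3\gamma/16}$ in cases (a), (b) and (c). So $\phi(w')\le\lambda/4$ for large $n$.

By Lemma B.1 we may also assume $f(w)\ge\lambda/2$. If $f(w)>0$, then $\phi(w')<f(w)$, and (R1) shows that $w$ is not a minimizer.

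If $f(w)=0$, then $\lambda=0$. By (R2) and (R3), $f$ vanishes on $E$. As $\dim E>m$, some nonzero $h\in E\cap\ker X$ gives a second minimizer $w+h$.

The exceptional probabilities sum to at most $Ce^{-c_0r}$, and $r\ge k/(4\Delta)$. This proves the theorem. ∎

## C Proofs of the Lemmas

### C.1 Proof of Lemma 2.2

Choose the matchings independently and uniformly, with $q=n/b$. Fix $s\le\alpha n$ and put $u=\lfloor(D-5/4)s\rfloor\ge s$.

The $Ds$ edges from a given set of $s$ coordinates all enter a given set of $u$ checks with probability at most $(u/q)^{Ds}$. There are at most $(en/s)^{s+u}$ such pairs of sets. So (1) fails at size $s$ with probability at most
$$\Big(\frac{en}s\Big)^{(D-1/4)s}\Big(\frac{Dbs}n\Big)^{Ds}\le\big((eDb)^D\alpha^{1/4}\big)^s=3^{-s}.$$
The sum over $s\ge1$ is less than one. ∎

### C.2 Proof of Lemma A.3

It suffices to work in the base graph. Draw a random pattern as follows.

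Choose $J$ uniformly among the sets of $\lfloor t/8\rfloor$ checks, and then visit all checks in order. Call a check *saturated* once it has weak edges to 40 pivots. Call a coordinate *available* if neither of its weak neighbours is saturated or in $J$. At each check, choose the pivot and probe as a uniform ordered pair of distinct available coordinates that it owns.

This enforces (P1) and (P2). At most $2(2t+1)/40\le t/8$ checks are ever saturated. Each check other than $c$ is adjacent to exactly one coordinate owned by $c$. So at least $3t/4$ coordinates are available at each step. Given the past, each is chosen with probability at most $8/(3t)$.

Fix a set $U$ of $k\le4t$ coordinates, and let $k_c$ count those owned by $c$. At most 21 checks have $k_c>3t/16$. Since $t\ge400$, all of them lie in $J$ with probability at least $48^{-21}$.

Given $J$, the pairs chosen at all remaining checks avoid $U$ with probability at least
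$$\prod_{c:\,k_c\le3t/16}\Big(1-\frac{8k_c}{3t}\Big)\ge e^{-22}.$$
Thus $U\cap\Phi=\emptyset$ with probability at least $p_0=48^{-21}e^{-22}$.

Now draw $L$ independent patterns. By Chernoff's bounds, one of the two properties fails with probability at most
$$b^ke^{-p_0L/8}+be^{-8L/(9t)}.$$
This is less than one for $L=\lceil Ck\log k\rceil$. ∎

### C.3 Proof of Lemma A.4

(i) Put $z_c=w_{\pi(c)}$, which vanishes outside $J$. By (P1) and (7), $(M^{\mathsf T}z)_i=z_c$ whenever $i$ is the pivot or probe of $c$. So $v=w-M^{\mathsf T}z$, and this vector vanishes on $\Phi$.

(ii) Write $v=w-M^{\mathsf T}z$. We grow a set $B$ of checks, starting from $\emptyset$. Call a coordinate *dirty* if it lies in the support of $w$ or has a weak edge to $B$, and *clean* otherwise. While some check outside $J\cup B$ has both a dirty pivot and a dirty probe, add it to $B$.

At any stage, let $U$ be the $2|B|$ pivots and probes of $B$. Their strong edges end in $B$. At least $2|B|-u$ of their $4|B|$ weak edges also end in $B$. Hence
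$$|\Gamma(U)|\le3|B|+u.$$
If $|B|$ reached $2u+1$, then $|U|\le4k+2\le\alpha n$, and (1) would give $|\Gamma(U)|\ge\frac72|B|$. This is a contradiction, so the process ends with $|B|\le2u$.

Let $z^*$ be the largest $|z_c|$ over $c\notin J\cup B$. Every such check owns a clean coordinate of $\Phi$, whose weak neighbours lie outside $J\cup B$. By (7), $z^*\le\|v_\Phi\|_\infty+2\eta z^*$. Thus $z^*\le2\|v_\Phi\|_\infty$.

Now let $c$ be any check with a clean pivot. Since $v_{\pi(c)}=0$, (7) gives
$$|z_c|\le2\eta z^*\le4\eta\|v_\Phi\|_\infty.$$
By (P2), at most $u+40|B|\le81u$ pivots are dirty. Their owners have at most $243tu$ neighbours in total. For a coordinate outside these neighbours and outside the support of $w$, (7) gives $|v_i|\le6\eta\|v_\Phi\|_\infty$. ∎

### C.4 Proof of Lemma A.5

Draw the entries of $\Xi$ independently and uniformly from $[-1,1]$. For a fixed pattern and support, $v_\Phi$ ranges over a subspace of dimension at most $k$. The $\ell_\infty$ unit sphere of this subspace has an $n^{-9}$-net of size at most $(3n^9)^k$.

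A violation of the lemma yields a net point $y$ and $2k$ indices with $|(\Xi y)_i|\le2n^{-8}$. For fixed $y$, these events are independent, and each has probability at most $2n^{-8}$. A union bound gives total probability at most
$$L\,n^k(3n^9)^k\,n^{2k}(2n^{-8})^{2k}=L(12n^{-4})^k<1.\qquad∎$$

### C.5 Proof of Lemma B.1

Condition on all atoms, and assume $\lambda>0$, since otherwise the event is empty. The event $f(w)<\lambda/2$ implies $f_{l-1}(w)<\lambda/2$ for every $l\le r$. The $l$-th of these conditions involves only $\zeta_l,\dots,\zeta_{2r}$.

Call $l\le r$ *large* if $f_{l-1}(a_l)\ge\lambda_{l-1}$. Fix the later coefficients. For a large $l$, the triangle inequality confines $\zeta_l$ to an interval of length at most $\lambda/f_{l-1}(a_l)\le1$, which has probability at most $1/2$.

Integrating over $\zeta_1,\zeta_2,\dots$ in this order bounds the conditional probability by $2^{-W}$, where $W$ counts the large indices. Given $a_1,\dots,a_{l-1}$, the index $l$ is large with probability at least $\beta/2$. Hence $\mathbb E\,2^{-W}\le(1-\beta/4)^r$. ∎

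### C.6 Proof of Lemma B.2

Let $B_0$ contain the marked coordinates and one neighbour of each marked check. Starting from $B=B_0$, repeatedly add a coordinate that has at least three neighbours in $\Gamma(B)$.

If $B_0$ is empty, nothing is added. Otherwise, after $|B_0|$ additions we would have $|B|\le\alpha n$ and $|\Gamma(B)|\le(D-\frac32)|B|$, contradicting (1). So the process ends with $|B|\le2\beta n$.

Let $G$ be the complement of $B$, and let $H$ be the complement of $\Gamma(B)$. Each coordinate in $G$ has at least $D-2$ neighbours in $H$.

For $x\in\mathbb R^G$, let $\|x\|_{(s)}$ be the sum of its $s$ largest magnitudes. We claim that
$$(D-2)\|x\|_{(s)}\le\|M_Hx\|_1+\tfrac52\|x\|_{(Ks)}\qquad\text{if }Ks\le\alpha n.\tag{13}$$
Let $H'$ be the checks in $H$ adjacent to the $s$ largest coordinates. Let $U$ be the set of all neighbours of $H'$, so that $|U|\le Ks$. Order $U$ by decreasing $|x_i|$. Call an edge $(i,c)$ with $c\in H'$ *late* if $i$ is not the first neighbour of $c$ in this order.

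By (1), each initial segment $V$ of $U$ has at most $D|V|-|\Gamma(V)|\le\frac54|V|$ late edges. Summation by parts bounds the sum of $|x_i|$ over late edges by $\frac54\|x_U\|_1$. For each $c\in H'$,
$$\sum_{i\text{ adjacent to }c}|x_i|\le|(Mx)_c|+2\sum_{i:\,(i,c)\text{ late}}|x_i|.$$
Summing over $H'$ proves (13). Taking $s$ to be the size of the support proves (12).

Let $j_*=\lfloor\log_K(\alpha n)\rfloor$. Iterating (13) and using (4) gives, for $0\le j\le j_*$,
$$\|x\|_{(K^j)}\le\|M_Hx\|_1+C(K^j/n)^{1/2-\gamma/8}\|x\|_1.$$
For $1\le s\le n$, take the largest $j\le j_*$ with $K^j\le s$. Then $K^j\ge\alpha s/K$. So the $s$-th largest magnitude is at most
$$\|x\|_{(K^j)}/K^j\le C\big(s^{-1}\|M_Hx\|_1+s^{-1/2-\gamma/8}\mu\|x\|_1\big).$$
Both powers of $s$ are square summable, which gives (11). ∎

### C.7 Proof of Lemma B.3

(i) Let $x_j$ be the rows of $S'$ restricted to $G$. The hypothesis gives $\sum_j\|x_j\|_1\le n\lambda'$ and $\sum_j\|M_Hx_j\|_1\le\varepsilon n\lambda'$. Since $\varepsilon\le\mu$, (11) yields
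$$\mathbb E\phi(g_G)\le\sum_j\|x_j\|_2\le C\mu n\lambda'.$$

(ii) Sums over $i$ and $j$ run over $G$. Put $A_i=\mathcal T'e_i$. Let $U(g)$ be the matrix sign of $\sum_ig_iA_i$, and put $Y_i=\mathbb E[g_iU(g)]$. Then
$$\mathbb E\phi(g_G)=\sum_i\langle A_i,Y_i\rangle.$$
For each vector $y$, Bessel's inequality gives $\sum_i\|Y_iy\|_2^2\le\mathbb E\|U(g)y\|_2^2\le\|y\|_2^2$. Hence $\sum_iY_i^2\preceq I$.

Let $Z_i$ be the spectral part of $Y_i$ with eigenvalues of magnitude above $\sqrt\mu$. Then
$$\sum_i\langle A_i,Y_i-Z_i\rangle\le\sqrt\mu\,n\lambda'.$$
Also $\pm Z_i\preceq Y_i^2/\sqrt\mu$. Therefore every real vector $\xi$ satisfies
$$\Big\|\sum_i\xi_iZ_i\Big\|\le\|\xi\|_\infty/\sqrt\mu.\tag{14}$$

The right side of (11) bounds $|x_i|$. By duality, $e_i=u_i+M_H^{\mathsf T}v_i$ for some $u_i\in\mathbb R^G$ and $v_i$ with $\|u_i\|_\infty\le C\mu$ and $\|v_i\|_\infty\le C$. Applying $\mathcal T'$ gives
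$$\sum_i\langle A_i,Z_i\rangle=\sum_j\Big\langle A_j,\sum_iu_{ij}Z_i\Big\rangle+\sum_{c\in H}\Big\langle\mathcal T'M_c,\sum_iv_{ic}Z_i\Big\rangle.$$
By (14), this is at most $Cn\lambda'(\mu+\varepsilon)/\sqrt\mu\le C\sqrt\mu\,n\lambda'$. ∎

### C.8 Proof of Lemma B.4

We may assume $w\ne0$. On $E$, the matrix $\Sigma$ acts as $(1+\varepsilon^2)I$. So $X|_E$ is a scaled standard Gaussian matrix, and it is independent of $Xw$ because $E\perp w$.

Let $w'$ be the interpolant in $E$ of least Euclidean norm. By (G3), $\|Xw\|_2\le3\sqrt{mr}\,\|w\|_\Sigma$ except with probability $e^{-r}$. By (G2), the $m$-th singular value of $X|_E$ is at least $c_0\sqrt n$ except with probability $e^{-c_0n}$. Hence
$$\|w'\|_2\le C\sqrt{mr/n}\,\|w\|_\Sigma.$$

Let $P_E$ be the orthogonal projection onto $E$. By rotation invariance, $w'/\|w'\|_2$ has the law of $P_Eg/\|P_Eg\|_2$. Except with probability $e^{-c_0n}$, we have $\|P_Eg\|_2\ge\sqrt n/2$.

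A seminorm with Lipschitz constant $\ell$ dominates the absolute value of a linear functional of norm $\ell$. Its Gaussian mean is therefore at least $\sqrt{2/\pi}\,\ell$. By (G3), except with probability $e^{-r}$,
$$\phi(P_Eg)\le3\sqrt r\,\mathbb E\phi(P_Eg)\le3\sqrt r\,\mathbb E\phi(g_G).$$
The last step is Jensen's inequality, using $E\subseteq\mathbb R^G$. Multiplying the bounds proves the lemma. ∎

## D Limitations

- As in the lower bounds of [4, 5], success means exact recovery from noiseless data. We prove neither a separation nor a lower bound for approximate prediction.
- Theorem 3.4 concerns Programs (2) and (3), and lists of them fixed in advance. It does not cover operators built freely from the samples or added features as in [2]. It is not a hardness result for all efficient algorithms.
- Design I has a quasi-polynomial condition number, and its constants are very large. We do not know whether the same separation holds with a polynomial condition number.
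- For general nuclear norms, our bound reaches $n^{1/2-\gamma}$ samples. Whether it can be made nearly linear remains open.
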